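# For short proofs, interference is substitution and O(log n) new variables are free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference-based proof systems such as DRAT and WSR match extended resolution when they may use new variables. Without new variables their strength is poorly understood. We characterize it for *short* proofs, meaning proofs of size $n^{O(1)}$ of formulas with $n$ variables. A formula has a short DRAT refutation without new variables exactly when it has a short refutation with $O(\log n)$ new variables in any of three systems: WSR, the DAG-shaped calculus of mutation logic, or a depth-two Frege calculus with atomic substitutions. The exponent of the resulting proof depends on that of the given one. The main tool is a packing lemma, which reversibly frees $\Theta(\log n)$ variables in any CNF formula of size $n^{O(1)}$. We also show that DRAT without new variables polynomially simulates DNF resolution, on all formulas and for proofs of any size. This answers a question of Yolcu and Heule.

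## 1 Introduction

The proof formats used in SAT solving admit clauses that hold only without loss of generality. With new variables, these formats are equivalent to extended resolution [13, 9]. Without them, they still refute the pigeonhole formula and many other hard benchmarks in polynomial size [8, 4, 14]. Most of these refutations are handcrafted. We would like to know which general forms of reasoning are available without new variables.

#### Interference and DAG-shaped proofs

An interference-based proof maintains a single formula, and each introduced clause is checked against all of it. Such proofs are hard to compose, and a subproof cannot simply be reused under a substitution.

Rebola-Pardo [14], extending work with Suda [15], translated DSR proofs into DAG-shaped, model-preserving proofs in *mutation logic*. That analysis led to the WSR proof system. The converse translation is problematic, because a DAG can have many pending subgoals. An accumulated formula would need a program counter to tell them apart, and all its variables may already be in use.

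#### Counting new variables

Buss and Thapen [4] ask whether these systems simulate extended resolution without new variables. Yolcu and Heule [20, Question 1.8] ask whether they simulate any subsystem of Frege stronger than resolution.

The closest earlier results are due to Chi [5]. DRAT, DSR and WSR without new variables are polynomially equivalent, and a *constant* number of new variables can be removed. The degree of the overhead is exponential in that constant, so the method cannot remove a program counter. Chi also removes logarithmically many new variables from proofs that never mutate an input variable, and obtains further simulations on sparse formulas of bounded width.

#### Contributions

In Section 3 we present an interference-free calculus with two inference rules, cut and substitution. We show that it absorbs WSR proofs, mutation logic proofs, and logarithmically many new variables.

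In Section 4 we translate short derivations in this calculus back into short DRAT proofs without new variables (Theorem 12). The program counter is hidden among the input variables. A Hamming code allows one bit flip to encode $\Theta(\log n)$ bits, and we show that the existence of a constant number of suitable flips can be expressed by a small CNF formula. No assumption on width or sparsity is needed, and the given proof may mutate every variable.

Section 5 gives applications. We answer the question of Yolcu and Heule with a polynomial simulation of DNF resolution (Theorem 13). For short proofs, we also eliminate symmetry rules and obtain closure under composition.

## 2 Preliminaries

Logarithms are binary. *Clauses* and *cubes* are disjunctions and conjunctions of literals without complementary pairs, and $[\,]$ is the empty clause. The negation of a clause $C$ is the cube $\overline C$, and vice versa. *Formulas* are finite sets of clauses.

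An *atomic substitution* $\sigma$ maps variables to literals, $\top$ or $\bot$. It *moves* $x$ if $\sigma(x)\neq x$. It is *over* $V$ if the moved variables and their images involve only variables from $V$. It *trivializes* $C$ if the image of $C$ contains $\top$ or a complementary pair. Otherwise, the *reduct* $C|_\sigma$ is that image without $\bot$. The reduct $G|_\sigma$ of a formula consists of the reducts of its non-trivialized clauses. We have $(G|_\sigma)|_\tau=G|_{\tau\circ\sigma}$.

We identify a cube $Q$ with the set of its unit clauses, and with the substitution that makes its literals true. Assignments to sets of variables are treated as cubes.

We write $G\vdash C$ if the disjunction $C$ is tautological or is a RUP clause over $G$, that is, unit propagation refutes $G\cup\overline C$. For a formula $H$, we write $G\vdash C\vee H$ if $G\vdash C\vee D$ for all $D\in H$. When $C$ is empty we write $G\vdash H$. The relation is preserved when $G$ or $C$ is enlarged. For every cube $Q$ we have (see [4, Lemma 1.5])

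$$G\cup Q\vdash H\iff G\vdash \overline Q\vee H\iff G|_Q\vdash H|_Q. \tag{1}$$

### 2.1 Interference-based proofs

A *WSR proof* [14] transforms an accumulated formula $G$ by deletions and introductions. An introduction replaces $G$ by $G'=(G\setminus\Delta)\cup\{C\}$. It requires a *witness* $\sigma$ such that $G\vdash C\vee G'|_\sigma$.

In *DSR*, $\Delta$ is empty, and $\sigma$ either is the identity or trivializes $C$. In *DRAT*, a non-identity witness just sets one literal of $C$ to $\top$. A *refutation* of $F$ starts at $F$ and reaches a formula containing $[\,]$.

In every system, the *size* of a refutation of $F$ counts $F$ and all witnesses. Its *new variables* are the variables it mentions that do not occur in $F$. Names may be reused. We need the following result.

**Theorem 1** (Chi [5, Corollary 4.2 and Lemma 2.2]). *For each constant $e$, a DSR refutation with at most $e$ new variables can be translated in polynomial time into a DRAT refutation without new variables. The result needs only RUP clauses, blocked clauses and deletions.*

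### 2.2 Mutation logic

A *mutation* $(\sigma:=Q)$ sends a model $I$ to $I\circ\sigma$ if $I$ satisfies the cube $Q$, and otherwise leaves it unchanged. A *mutation clause* $\nabla v.\,C$ states that $C$ holds after the sequence of mutations $v$, called its *prefix*. The calculus of [14] has the following rules.

- **res** and **sub** are resolution and subsumption under a common prefix.
- **taut** derives $\nabla v\,(\sigma:=\overline C).\,C$ when $\sigma$ trivializes $C$.
- **intro** derives $\nabla v\,(\sigma:=Q).\,C$ from $\nabla v.\,C$ and $\nabla v.\,\overline Q\vee C|_\sigma$. The second premise is dropped if it is tautological or $\sigma$ trivializes $C$.
- **elim** derives $\nabla v.\,C|_\sigma$ from $\nabla v\,(\sigma:=Q).\,C$ and $\nabla v\,(\sigma:=Q).\,C|_\sigma$, when $\sigma$ does not trivialize $C$.

A refutation of $F$ derives $[\,]$ from the clauses of $F$, where these clauses and the conclusion have the empty prefix. DSR refutations translate into mutation logic with polynomial overhead and the same variables [14, Section 3.1].

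## 3 A calculus without interference

**Definition 2.** The lines of the *substitution calculus* are formulas. Each line asserts that its formula is unsatisfiable. The rules are:

- **ax**: derive $G$ if $G\vdash[\,]$.
- **inst**: from $H$ derive $G$, if $G\vdash H|_\sigma$ for a specified atomic substitution $\sigma$.
- **cut**: from $G\cup\{C\}$ and $G\cup\overline C$ derive $G$.

A refutation of $F$ is a DAG-shaped derivation of the line $F$. It is *substitution-free* if every $\sigma$ is the identity.

The rules are sound, and each depends only on its premises. Note that **inst** derives every superset of a line.

Negating all lines yields a depth-two Frege calculus for DNF tautologies with a substitution rule. The calculus is also a close relative of the contradiction caching systems of [1]. For unrestricted Frege systems, substitution is classically equivalent to extension [11, 3]. Those translations use new variables freely.

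### 3.1 Absorbing WSR and mutation logic

**Lemma 3.** *WSR refutations translate into the substitution calculus with polynomial overhead and the same variables. The only substitutions used are the witnesses and the identity.*

*Proof.* We derive the accumulated formulas from last to first. The last one is an axiom, and deletions are reversed by **inst**. Suppose that $G'=(G\setminus\Delta)\cup\{C\}$ has been derived, and let $\sigma$ be the witness. Then $G\cup\{C\}\supseteq G'$, and $G\cup\overline C\vdash G'|_\sigma$ by (1). Two applications of **inst** and a cut derive $G$. ∎

Mutation logic needs more care, because **intro** and **elim** can pass clauses back and forth between prefixes.

**Lemma 4.** *Mutation logic refutations translate into the substitution calculus with polynomial overhead and the same variables.*

*Proof.* Let the lines be $\nabla v_i.\,C_i$ for $1\le i\le s$. Call a line *inherited* if it is an input clause or follows by **taut** or **intro**. Define

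$$A_i=\{C_j : j<i,\ v_j=v_i\},\qquad H_{v,i}=\{C_j : j<i,\ v_j=v,\ \text{line } j\text{ is inherited}\}.$$

By induction on $i$, we derive $A_i\cup\overline{C_i}$ for each non-inherited line $i$. Assume this has been done below $i$.

*Claim.* For $j<i$ and $v=v_j$, the line $H_{v,i}\cup\overline{C_j}$ can be derived in $O(s)$ further steps.

To see this, put $K_m=H_{v,i}\cup\overline{C_j}\cup\{C_p : p\le m,\ v_p=v\}$. The line $K_j$ is an axiom. If $m\le j$ and $K_m\ne K_{m-1}$, then line $m$ is non-inherited with prefix $v$, and $K_m=K_{m-1}\cup\{C_m\}$. Moreover, $K_{m-1}\cup\overline{C_m}$ contains the derived line $A_m\cup\overline{C_m}$. A cut therefore yields $K_{m-1}$. Descending to $K_0$ proves the claim.

If line $i$ follows by **res** or **sub**, then $A_i\cup\overline{C_i}$ is an axiom. Suppose it follows by **elim**, so that $C_i=C|_\sigma$ and its premises have prefix $v=v_i\,(\sigma:=Q)$. Put $H=H_{v,i}$ and $G=A_i\cup\overline{C_i}$. The claim provides the lines $H\cup\overline C$ and $H\cup\overline{C_i}$.

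Consider any $D\in H$. If it came from **taut**, then $D=\overline Q$ and $\sigma$ trivializes it. If it came from **intro**, then $D\in A_i$ and $A_i\vdash\overline Q\vee\{D\}|_\sigma$. Furthermore, the reduct of the units $\overline C$ by $\sigma$ is $\overline{C_i}$. Hence

$$G\cup\{\overline Q\}\supseteq H\cup\overline{C_i},\qquad G\cup Q\vdash (H\cup\overline C)|_\sigma .$$

Two applications of **inst** and a cut on $\overline Q$ derive $G$. This completes the induction.

Finally, the claim for $i=s+1$ and $j=s$ derives a subset of the input formula. The derivation has $O(s^2)$ lines, each of polynomial size. ∎

### 3.2 Absorbing new variables

**Lemma 5.** *Let $G_1,\dots,G_s$ be a derivation and let $Y$ be a set of $t$ variables.*

1. *Some derivation that does not mention $Y$ contains $G_j|_\alpha$ for all $j$ and all assignments $\alpha$ to $Y$. It has $O(4^t s)$ lines, each with at most $t+\max_j|G_j|$ clauses.*
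2. *If the given substitutions move only variables in $Y$, that derivation can be taken substitution-free.*
3. *If the given derivation is substitution-free, then for each $\alpha$ the lines $G_1|_\alpha,\dots,G_s|_\alpha$ already form a substitution-free derivation.*

*Proof.* By (1), restriction by $\alpha$ preserves axioms and identity instances of **inst**. A cut on $C$ becomes a cut on $C|_\alpha$, or a repetition of its first premise if $\alpha$ trivializes $C$. This proves the third statement.

Now let $G$ follow from $H$ through $\sigma$, and put $\tau=\alpha\circ\sigma$. Then $G|_\alpha\vdash H|_\tau$. Let $Z$ consist of the at most $t$ variables in $\tau(Y)$. For an assignment $\beta$ to $Z$, the substitution $\beta\circ\tau$ acts on $Y$ as an assignment $\gamma$. Call its action on the other variables $\tau'$. By (1),

$$G|_\alpha\cup\beta\ \vdash\ H|_{\beta\circ\tau}=(H|_\gamma)|_{\tau'} .$$

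So each $G|_\alpha\cup\beta$ follows from an earlier line $H|_\gamma$. Fewer than $2^t$ cuts on unit clauses then derive $G|_\alpha$. This proves the first statement.

If $\sigma$ moves only variables in $Y$, then $\tau'=\beta$, and (1) gives $G|_\alpha\cup\beta\vdash H|_\gamma$. This proves the second. ∎

## 4 From DAGs back to interference

### 4.1 Transfers

We first set up a monotone way of building interference-based proofs.

**Definition 6.** A *transfer* from $G$ to $H$ is a list of *entries* $(E_1,\sigma_1),\dots,(E_q,\sigma_q)$, each consisting of a clause and a substitution, such that $E_q=[\,]$ and

$$G\cup\{E_1,\dots,E_{i-1}\}\ \vdash\ E_i\vee H|_{\sigma_i}\qquad\text{for all } i .$$

We write $G\triangleright H$. A *chain* $G\rightsquigarrow H$ *over* $V$ is a sequence of consecutive transfers whose formulas, clauses and substitutions are over $V$.

Semantically, a transfer finds the first $E_i$ falsified by a model of $G$, and applies $\sigma_i$ to obtain a model of $H$. One switch variable, as used in [7, 5], suffices to execute it.

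**Lemma 7.** *A chain $G\rightsquigarrow H$ over $V$ translates in polynomial time into a DSR derivation of $H$ from $G$ over $V\cup\{z\}$, where $z\notin V$.*

*Proof.* It suffices to treat one transfer.

1. Introduce $\overline z\vee D$ for each $D\in H$, with witness $z\mapsto\bot$.
2. Introduce the RUP clauses $z\vee D$ for $D\in G$, and delete $G$.
3. Introduce each $z\vee E_i$ in order. Its witness is $\sigma_i$ extended by $z\mapsto\top$.
4. The unit clause $z$ is now present. Introduce $H$ by RUP and delete everything else.

In step 3, the witness trivializes every clause containing the literal $z$. The other clauses have reduct $H|_{\sigma_i}$. Their checks assume $\overline z$, so they succeed by Definition 6. ∎

**Lemma 8.**

- (a) *If $G\vdash H|_\sigma$, then $G\triangleright H$ with one entry.*
- (b) *If $G\triangleright H|_\tau$, then $G\triangleright H$ with equally many entries.*
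- (c) *If $G\cup\overline C$ and $G\cup\{C\}$ are reducts of $H$, then $G\triangleright H$ with two entries.*
- (d) *If $G|_\alpha\triangleright H$ for every assignment $\alpha$ to a set $P$, then $G\triangleright H$. The number of entries is at most the total for these transfers plus $2^{|P|}$.*
- (e) *In Definition 6, it suffices that each required clause $E_i\vee D$ is entailed by a subset of $G\cup\{E_1,\dots,E_{i-1}\}$ mentioning at most $W$ variables. This costs at most $2^W$ extra entries per required clause.*

*Proof.* For (a), use the entry $([\,],\sigma)$. For (b), replace each $\sigma_i$ by $\sigma_i\circ\tau$. For (c), use the clauses $C$ and $[\,]$ with the substitutions producing the two reducts.

Any RUP clause can be inserted as an entry with the identity substitution, and this never invalidates a later entry. Thus (e) follows by inserting a tree-like resolution derivation of a subclause of $E_i\vee D$.

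For (d), take the transfer for $\alpha$ and discard the entries whose clause $\alpha$ trivializes. Replace every other entry $(E,\sigma)$ by $(\overline\alpha\vee E|_\alpha,\ \alpha\circ\sigma)$. By (1) these entries are valid for $G$, and the last one has the clause $\overline\alpha$. Concatenate the lists and resolve the clauses $\overline\alpha$ to $[\,]$. ∎

Let $\alpha_1,\alpha_2,\dots$ enumerate the assignments to a set $P$. For $q\le 2^{|P|}$ formulas not mentioning $P$, define the *selection*

$$\mathrm{Sel}_P(G_1,\dots,G_q)=\{\overline{\alpha_i}\vee D : i\le 2^{|P|},\ D\in G_i\},$$

where $G_i=\{[\,]\}$ for $i>q$. Its reduct by $\alpha_i$ is the *component* $G_i$. We abbreviate $\mathrm{Sel}_{\{z\}}(G,H)$ as $G\oplus_z H$. Lemma 8 has two consequences that we use repeatedly.

*Regrouping.* A selection transfers to $H$ whenever each of its components does. In particular, a possibly nested selection transfers to any other that contains all its components up to renaming of variables. Components containing $[\,]$ may be dropped.

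*Lifting.* If $z$ occurs neither in $B$ nor in a chain $G\rightsquigarrow H$, then $B\oplus_z G\rightsquigarrow B\oplus_z H$. The same holds in the other argument.

Both operations have polynomial overhead.

### 4.2 Packing narrow formulas

Fix an integer $c\ge1$ and a set $X$ of $n$ variables, with $n$ sufficiently large in terms of $c$. Put $k=\lceil\log(n^c+1)\rceil$. For the rest of this section, hidden constants depend only on $c$, and *short* means of size $n^{O(1)}$.

Eliminating $\log n$ variables by resolution can produce superpolynomially many clauses. We avoid this by first changing coordinates, so that the eliminated variables only describe a constant number of bit flips. A standard bounded search tree then shows that constantly many clauses witness any inconsistency.

**Lemma 9.** *Let $\mathcal D$ be a nonempty family of sets of size at most $d$ that is closed under subsets. Consider constraints on $E\in\mathcal D$, each depending only on the intersection of $E$ with a scope of at most $r$ elements. If no member of $\mathcal D$ satisfies all the constraints, then the same holds for some collection of at most $(r+1)^d$ of them.*

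*Proof.* Build a tree with root $\emptyset$. Label each node $E$ with a constraint that it violates. Its children are the sets $E\cup\{e\}\in\mathcal D$ with $e\notin E$ in the scope of that constraint. There are at most $\sum_{i\le d}r^i\le(r+1)^d$ nodes.

Given $E'\in\mathcal D$, descend from the root through subsets of $E'$ for as long as possible, ending at $E$. Since $\mathcal D$ is closed under subsets, $E'$ and $E$ agree on the scope of the label of $E$. So $E'$ violates that label. ∎

**Lemma 10.** *Let $G$ be a formula over $X$ with at most $n^c$ clauses, each with at most $2k$ literals. There are a formula $H$ with at most $n-2k$ variables and short chains $G\rightsquigarrow H\rightsquigarrow G$ over $X$.*

*Proof.* A predicate $\varphi$ on $O(\log n)$ variables has a short representation $\mathrm{cnf}(\varphi)$ over those variables, with one clause per falsifying assignment.

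**Choosing the blocks.** Put

$$\ell=\lfloor(\log n)/4\rfloor,\qquad u=2^\ell-1,\qquad d=\lceil 2k/\ell\rceil=O(1),\qquad r=2c+1 .$$

Choose $U\subseteq X$ uniformly among the sets of size $du$. The probability that some clause of $G$ has at least $r$ variables in $U$ is at most

$$n^c\,(2k\cdot du/n)^r\le n^{c-r/2}<1 .$$

Fix a set $U$ for which this does not happen, and split it into $d$ blocks of $u$ variables.

**Changing coordinates.** A *controlled negation* reads a set $Y$ of at most $\ell$ variables. Depending on their values, it negates some variables outside $Y$. It is an involution on assignments.

Let $p=\xi^\ell+\sum_{j<\ell}p_j\xi^j$ be a primitive polynomial over $\mathbb F_2$. The polynomials $0,1,\xi,\dots,\xi^{u-1}$ represent each residue $s$ modulo $p$ exactly once. Write $e(s)$ for the representative of $s$. The multiples of $p$ of degree below $u$ form a Hamming code. Storing $\ell$ bits in one flip of such a code is known from steganography [6].

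Regard the contents $a_0,\dots,a_{u-1}$ of a block as the coefficients of a polynomial $f$. We divide by $p$ in place. For $i=u-1,\dots,\ell$, if $a_i=1$, negate those $a_{i-\ell+j}$ with $j<\ell$ and $p_j=1$. After step $i$, the original polynomial is recovered from the current contents as

$$f=\sum_{j<i}a_j\xi^j+p\cdot\sum_{j\ge i}a_j\xi^{j-\ell}.$$

At the end, $f=s+py$, where $s$ occupies the first $\ell$ positions and $y$ occupies the rest. One more controlled negation reads $s$ and adds $(s+e(s))/p$ to $y$. After it,

$$f=py+e(s). \tag{2}$$

At every stage, each coefficient of $f$ depends on at most $2\ell+1$ current variables.

Process all blocks in this way. Let $\Phi_i$ map the assignment after $i$ controlled negations back to the original assignment. For $C\in G$, the predicate $C\circ\Phi_i$ depends on at most $2k+r(2\ell+1)$ variables. Put $K_0=G$ and, for $i>0$,

$$K_i=\bigcup_{C\in G}\mathrm{cnf}(C\circ\Phi_i).$$

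There are short transfers in both directions between $K_i$ and $K_{i+1}$. To see this, use Lemma 8(d) to split on the assignments $\alpha$ to the control set. Let $\sigma_\alpha$ apply $\alpha$ and the prescribed negations. For each $C\in G$, the reduct by $\alpha$ of its representation in one formula is equivalent to the reduct by $\sigma_\alpha$ of its representation in the other. These involve $O(\log n)$ variables, so Lemma 8(e) applies to the entry $([\,],\sigma_\alpha)$.

Hence there are short chains $G\rightsquigarrow K\rightsquigarrow G$, where $K$ is the last $K_i$.

**Forgetting the flips.** Let $R$ consist of the $d\ell\ge2k$ variables holding the residues. By (2), the assignments to $R$ correspond bijectively to the family $\mathcal E$ of sets $E\subseteq U$ with at most one element in each block. The variables outside $R$ determine a base assignment, which is $py$ on each block and is unchanged outside $U$. The original assignment is the base assignment with the variables in $E$ flipped.

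The truth of $C\in G$ is therefore a predicate $\varphi_C(\beta,E)$. Here $\beta$ assigns a set $V_C\subseteq X\setminus R$ of $O(\log n)$ variables. The set $E$ matters only through its intersection with the fewer than $r$ variables of $C$ in $U$.

Let $L=(r+1)^d$, which is bounded by a constant. For $J\subseteq G$ put $V_J=\bigcup_{C\in J}V_C$, and define

$$\psi_J(\beta)\iff\exists E\in\mathcal E\ \bigwedge_{C\in J}\varphi_C(\beta,E),\qquad H=\bigcup_{|J|\le L}\mathrm{cnf}(\psi_J).$$

The formula $H$ is short and does not mention $R$. Each of its clauses is entailed by clauses of $K$ over $V_J\cup R$, for some $J$ with $|J|\le L$. Lemma 8(e) gives a short transfer $K\triangleright H$.

**Recovering the flips.** We use an extremal basis argument, as for LP-type problems [17]. Order $\mathcal E$ linearly so that smaller sets come first. Every initial segment is then closed under subsets.

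For $|J|\le L$ and an assignment $\beta$ to $V_J$, let $\mu(J,\beta)$ be the least $E$ satisfying $\varphi_C(\beta,E)$ for all $C\in J$. Put $\mu(J,\beta)=\infty$ if there is none. List the polynomially many pairs $(J,\beta)$ by non-increasing $\mu$, with the pair for $J=\emptyset$ last.

The entry for $(J,\beta)$ has the clause $\overline\beta$. Its substitution assigns to $R$ the code of $\mu(J,\beta)$, and is the identity if that value is $\infty$. The last clause is empty. We check that this list satisfies Lemma 8(e) as a transfer from $H$ to $K$.

If $\mu(J,\beta)=\infty$, then $\overline\beta\in H$, and there is nothing more to check.

Otherwise let $E=\mu(J,\beta)$, and let $D$ be a clause in the reduct of $K$ that comes from $C\in G$. Take any assignment $\beta'$ to $V_{J\cup\{C\}}$ that falsifies $\overline\beta\vee D$. Then $\varphi_C(\beta',E)$ is false, and every set before $E$ violates a constraint from $J$. Apply Lemma 9 to the initial segment ending at $E$. It gives $J'\subseteq J\cup\{C\}$ with $|J'|\le L$ and $\mu(J',\beta'')>E$, where $\beta''$ is the part of $\beta'$ on $V_{J'}$.

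The pair $(J',\beta'')$ was listed earlier, and $\beta'$ falsifies its clause. Thus $\overline\beta\vee D$ is entailed by the clauses of earlier entries over $V_{J\cup\{C\}}$. This set has $O(\log n)$ variables, so we obtain a short transfer $H\triangleright K$. ∎

### 4.3 Packing arbitrary formulas

A wide clause can be replaced by a narrow subclause unless that subclause is false. In that case the values of its variables are known, so their names are free.

**Lemma 11** (packing). *Let $P\subseteq X$ have size $k$, and let $z\notin X$. For every formula $G$ over $X$ with at most $n^c$ clauses, there are a formula $G^\flat$ over $X\setminus P$ and short chains $G\rightsquigarrow G^\flat\rightsquigarrow G$ over $X\cup\{z\}$.*

*Proof.* Obtain $G^\circ$ by truncating each clause with more than $2k$ literals to a subclause with exactly $2k$. Let $C_1,\dots,C_q$ be these subclauses, and put $T_i=G|_{\overline{C_i}}$. Let $H$ be given by Lemma 10 for $G^\circ$.

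Choose $P'\subseteq X\setminus P$ of size $k$. Each of $H,T_1,\dots,T_q$ has at most $n-2k$ variables. They therefore have renamed copies $H',T_1',\dots,T_q'$ over $X\setminus(P\cup P')$. Since $q+1\le2^k$, we may define

$$T=\mathrm{Sel}_{P'}(T_1',\dots,T_q'),\qquad G^\flat=\mathrm{Sel}_{P'}(T_1',\dots,T_q',H').$$

There is a transfer $G\triangleright T\oplus_z G^\circ$. Its $i$-th entry has the clause $C_i$ and a substitution under which the target has reduct $T_i$. This entry is valid because $G\vdash C_i\vee T_i$ by (1). The final entry selects $G^\circ$, which is contained in $G\cup\{C_1,\dots,C_q\}$.

Conversely, $T\oplus_zG^\circ\triangleright G$, because each $T_i'$ is a reduct of $G$ and $G^\circ\vdash G$.

Lifting the chains of Lemma 10 connects $T\oplus_zG^\circ$ with $T\oplus_zH$ in both directions. Regrouping connects $T\oplus_zH$ with $G^\flat$ in both directions. ∎

### 4.4 The equivalence

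**Theorem 12.** *For every $c$ there is a $c'$ with the following property. Let $F$ have $n\ge2$ variables. Suppose that $F$ has a refutation of size at most $n^c$, with at most $c\log n$ new variables, in one of DRAT, DSR, WSR, mutation logic or the substitution calculus. Then in each of these systems, $F$ has a refutation of size at most $n^{c'}$ without new variables.*

*Proof.* For bounded $n$, a resolution refutation suffices, so assume that $n$ is large. By Lemmas 3, 4 and 5, $F$ has a short derivation $G_1,\dots,G_s=F$ in the substitution calculus over its own variables $X$. Enlarge $c$ to an integer such that $s$ and all $|G_j|$ are at most $n^c$.

Choose $P\subseteq X$ of size $k$ and new variables $z_1,z_2,z_3$. Pack every line by Lemma 11, using $z_3$. For $0\le j\le s$, put

$$B_j=\mathrm{Sel}_P(G_1^\flat,\dots,G_j^\flat).$$

We have $F\rightsquigarrow G_s^\flat\triangleright B_s$ and $B_0\triangleright\{[\,]\}$. It remains to connect $B_j$ to $B_{j-1}$.

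Let $G_j$ have premises $G_a$ and $G_b$, with $a=b$ in the case of **inst**. Then

$$\begin{aligned}
B_j\ &\triangleright\ B_{j-1}\oplus_{z_1}G_j^\flat\\
&\rightsquigarrow\ B_{j-1}\oplus_{z_1}G_j\\
&\triangleright\ B_{j-1}\oplus_{z_1}(G_a\oplus_{z_2}G_b)\\
&\rightsquigarrow\ B_{j-1}\oplus_{z_1}(G_a^\flat\oplus_{z_2}G_b^\flat)\\
&\triangleright\ B_{j-1}.
\end{aligned}$$

The first and last steps are regroupings, and the last one uses $a,b<j$. The second and fourth lift the packing chains. The third uses Lemma 8(a) for **inst** and Lemma 8(c) for **cut**. If $G_j$ is an axiom, then it transfers to any formula, and we pass from $B_{j-1}\oplus_{z_1}G_j$ directly to $B_{j-1}$.

We have built a short chain $F\rightsquigarrow\{[\,]\}$ over $X\cup\{z_1,z_2,z_3\}$. Lemma 7 turns it into a short DSR refutation with four new variables. Theorem 1 gives a short DRAT refutation with none.

That refutation is also a DSR and a WSR refutation. It translates into mutation logic by [14], and into the substitution calculus by Lemma 3. ∎

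Formulas of bounded width have size $n^{O(1)}$. So on every family of such formulas, the five systems without new variables agree on whether polynomial-size refutations exist.

## 5 Applications

### 5.1 A polynomial simulation of DNF resolution

The lines of *DNF resolution* are disjunctions of cubes. Its axioms are the input clauses and $x\vee\overline x$. Its rules are:

- Weakening, which adds cubes or removes literals from cubes.
- From $A\vee Q$ and $B\vee Q'$, infer $A\vee B\vee(Q\wedge Q')$. A contradictory conjunction is omitted.
- From $A\vee Q$ and $B\vee\overline Q$, infer $A\vee B$.

Bounding the width of the cubes gives the systems $\mathrm{Res}(w)$ [10]. Already $\mathrm{Res}(2)$ is exponentially stronger than resolution [16].

Without substitutions, packing is unnecessary. We can instead free the counter by a case split, as Chi does for extension variables [5, Section 4.1]. This removes the restriction to short proofs.

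**Theorem 13.** *On all formulas, DRAT without new variables polynomially simulates DNF resolution and substitution-free derivations. RUP clauses, blocked clauses and deletions suffice.*

*Proof.* Translate each line $A$ of a DNF resolution refutation of $F$ into $F\cup\{\overline Q : Q\in A\}$. Axioms become instances of **ax**, and weakenings become identity instances of **inst**. For either binary rule, let $G$ be the translated conclusion and $H_1,H_2$ the translated premises. Then $G\cup\{\overline Q\}\vdash H_1$ and $G\cup Q\vdash H_2$, so $G$ follows by **inst** and a cut. We obtain a substitution-free derivation of $F$.

Now let $G_1,\dots,G_s=F$ be any such derivation. By Lemma 5(3), we may assume that it has no new variables. If $F$ has fewer than $\lceil\log s\rceil$ variables, exhaustive resolution takes $O(s)$ steps. Otherwise, choose a set $P$ of that many input variables.

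For each assignment $\alpha$ to $P$, the lines $G_j|_\alpha$ form a derivation that does not mention $P$. Put $B_j^\alpha=\mathrm{Sel}_P(G_1|_\alpha,\dots,G_j|_\alpha)$. The premises of $G_j|_\alpha$ are reducts of $B_{j-1}^\alpha$, so Lemma 8 gives

$$F|_\alpha\ \triangleright\ B_s^\alpha\ \triangleright\ \cdots\ \triangleright\ B_0^\alpha\ \triangleright\ \{[\,]\}.$$

Enumerate the at most $2s$ assignments as $\alpha_1,\alpha_2,\dots$, and put $F_i=F\cup\{\overline{\alpha_1},\dots,\overline{\alpha_i}\}$. For a new variable $z$,

$$F_{i-1}\ \triangleright\ F_i\oplus_zF|_{\alpha_i}\ \rightsquigarrow\ F_i\oplus_z\{[\,]\}\ \triangleright\ F_i .$$

The first transfer has two entries: the clause $\overline{\alpha_i}$ selects $F|_{\alpha_i}$, and the empty clause selects $F_i$. The last formula $F_i$ transfers to $\{[\,]\}$ by Lemma 8(d).

Lemma 7 yields a DSR refutation with two new variables, and Theorem 1 removes them. Every step takes polynomial time. ∎

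Before Theorem 1 is applied, the witnesses in this proof move only $P$ and the two new variables. The following converse shows that substitution-free derivations capture exactly the power of interference on logarithmically many variables.

**Proposition 14.** *Suppose that $F$ has a WSR refutation of size $S$ whose witnesses move $t$ variables in total. Then $F$ has a substitution-free derivation of size $4^tS^{O(1)}$.*

*Proof.* Apply Lemma 3, and then Lemma 5(2) to the moved variables. This derives every $F|_\alpha$. Since $F\cup\alpha\vdash F|_\alpha$, we obtain every $F\cup\alpha$, and cuts on unit clauses derive $F$. ∎

### 5.2 Symmetry rules

Symmetry rules reuse a derivation to infer a symmetric copy of its conclusion. Give each clause $C$ in a resolution proof a *support* $\Gamma_C\subseteq F$. An input clause supports itself, and a resolvent receives the union of the supports of its premises.

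The *local homomorphism rule* infers $C|_\sigma$ with support $\Gamma_C|_\sigma$. It requires that $\sigma$ is over the variables of $F$, does not trivialize $C$, and satisfies $\Gamma_C|_\sigma\subseteq F$. This covers the global and local symmetry rules of [12, 19] and their generalization to homomorphisms [18].

**Corollary 15.** *If a formula with $n$ variables has a refutation of size $n^{O(1)}$ in resolution with the local homomorphism rule, then it has a DRAT refutation of size $n^{O(1)}$ without new variables.*

*Proof.* We derive the line $\Gamma_C\cup\overline C$ for every clause $C$ of the refutation. For input clauses it is an axiom. The homomorphism rule is an instance of **inst**.

For a resolvent $C$ of $C_1$ and $C_2$, put $G=\Gamma_C\cup\overline C$. Then $G\cup\{C_1,C_2\}$ is an axiom, while $G\cup\{C_1\}\cup\overline{C_2}$ and $G\cup\overline{C_1}$ contain earlier lines. Two cuts derive $G$.

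The line for the empty clause is a subset of $F$, so Theorem 12 applies. ∎

### 5.3 Composing and reusing proofs

Bryant, Battleman and Heule [2] embed reusable lemmas in DRAT by means of extension variables. For short proofs over the input variables, reuse through **inst** and **cut** needs none.

**Corollary 16.** *Let $F$ have $n$ variables, and let $V$ extend them by $O(\log n)$ further variables. Suppose that $F$ is derived in the substitution calculus over $V$ from additional initial lines, each supplied with a WSR refutation over $V$. If the total size is $n^{O(1)}$, then $F$ has a DRAT refutation of size $n^{O(1)}$ without new variables.*

*Proof.* Derive the initial lines by Lemma 3 and apply Theorem 12. ∎

The depth of nesting is unrestricted, and a reused subproof is counted once. A single application of **inst** also shows that short refutations without new variables survive any restriction under which only $O(\log n)$ variables disappear. This was known for a constant number of variables [5, Theorem 4.3]. Closure under all restrictions would imply a simulation of extended resolution [4, Theorem 2.4].

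## 6 Conclusion

For proofs of size polynomial in the number of variables, interference without new variables has an interference-free description: it is depth-two reasoning with a substitution rule. In this regime, the translation from DSR into mutation logic can be reversed, and logarithmically many new variables add no power. DNF resolution is simulated with no restriction on size.

Theorem 12 is not a polynomial simulation for proofs of superpolynomial size, because the exponent $L=(r+1)^d$ in Lemma 10 grows quickly with $c$. We do not know whether this dependence can be avoided. Nor do we settle whether polynomially many new variables can be removed, which is the question of Buss and Thapen.
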